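# Finitely Many Boundary Arcs without Constraint Qualifications: Semialgebraic First-Order State Constraints under the Strengthened Legendre Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control system $\dot x=u,\ \dot z=f(t,z,x,u)$ with a state constraint $(t,x)\in X$, where $X$ is an arbitrary closed semialgebraic set and $f$ is a semialgebraic function of class $C^2$. There are no control constraints, and $z(T)$ is free. We take a process with bounded control that provides a Pontryagin minimum, and assume that its Pontryagin function has a negative definite Hessian with respect to the control, for all control values. We prove that this process enters and leaves every semialgebraic set only finitely many times. Hence it has finitely many boundary arcs, its control has bounded variation, and the measure in its adjoint equation consists of a density and finitely many atoms. No regularity of $X$ is required. In particular, a shortest path in a closed semialgebraic set of any dimension consists of finitely many analytic open arcs and their endpoints. The proof combines a monotonicity formula with a test for a function to belong to a Hardy field.

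## 1. Introduction

Necessary conditions for problems with state constraints come in two forms. R.V. Gamkrelidze [1] differentiates the constraint along the boundary arcs and works with ordinary differential equations, but has to assume that there are finitely many such arcs. A.Ya. Dubovitskii and A.A. Milyutin [2] need no such assumption, but their adjoint equation contains a measure of unknown structure. For a first-order constraint and a single boundary arc, A. Dmitruk and I. Samylovskiy [3] derived all the stationarity conditions of the second form by the first method. They observe that their assumptions on the trajectory are hard to check in advance. Finiteness of the number of arcs is also assumed in much of the second-order theory, see e.g. [4, 5].

One would therefore like to know when this finiteness follows from optimality. It can fail for $C^\infty$ data [6], and for polynomial data if the constraint is of order three [7]. It holds for geodesics around one smooth analytic obstacle (Albrecht and Berg [6]) and for strongly regular analytic complementarity systems (Pang and Shen [8]). Both results rely on regularity of the constraints. For shortest curves in singular semialgebraic sets, the question was studied by Yang [9], who treated the planar case.

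Without regularity, the boundary may have cusps, tangent sheets, and strata of unbounded curvature. The equations of the boundary arcs are then singular precisely where the junction points might accumulate. To our knowledge, the question has remained open in this setting even for Euclidean shortest paths.

In this paper, we prove finiteness in every dimension and for every closed semialgebraic constraint on directly controlled coordinates. We assume semialgebraic dynamics, the strengthened Legendre condition, the absence of control constraints, and a free right endpoint for the remaining coordinates. We show that the one-sided germs of the optimal trajectory belong to a Hardy field, so that no semialgebraic function of the trajectory and its derivatives can oscillate.

The proof has two stages. At the first stage (Secs. 4–6), we show that if a bounded continuous curve $y$ does not belong to a Hardy field, then some ratio $(y-c)/m$, with $c$ and $m$ in a Hardy field, is bounded and has no limit. At the second stage (Secs. 7–9), we show that for an optimal trajectory every bounded ratio of this kind converges.

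The first stage rests on a deep theorem of Aschenbrenner, van den Dries and van der Hoeven [10, 11]. We also use their analysis of cuts by iterated logarithmic derivatives [10, 12], and the idea of gluing germs from [12–14]. What we add is a construction in which the glued germ touches a prescribed continuous function. At the second stage, we adapt an argument of Daniilidis and Drusvyatskiy [15] on tame sweeping processes. Our monotonicity formula is modelled on that of Weiss [16].

## 2. Problem Statement

On a fixed interval $[0,T]$, consider

$$
\textbf{Problem A:}\qquad
\begin{cases}
\dot x=u,\qquad \dot z=f(t,z,x,u),\qquad J=\varphi(z(T))\to\min,\\[2pt]
(t,x(t))\in X,\qquad z(0),\ x(0),\ x(T)\ \text{ are given.}
\end{cases}
$$

Here $x,u\in\mathbb R^d$ and $z\in\mathbb R^n$, and the control is measurable and bounded. The set $X\subset\mathbb R^{1+d}$ is closed and semialgebraic. The functions $f$ and $\varphi$ are defined everywhere and are of class $C^2$, and $f$ is semialgebraic (for example, polynomial).

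Recall that a set is *semialgebraic* if it is a finite union of sets, each given by finitely many polynomial equalities and inequalities. A function is semialgebraic if its graph is. We use the Tarski–Seidenberg theorem, semialgebraic choice, and cylindrical decomposition into analytic cells [17].

The constraint is of first order in the sense that it involves only coordinates whose velocities are controls. It need not restrict all of them, so additional free controls are allowed. An integral cost can be included in $z$.

## 3. The Reference Process and the Type of Minimum

**Definition 3.1.** An admissible process $w^0=(z^0,x^0,u^0)$ provides a *Pontryagin minimum* if for every $N$ there is $\delta>0$ such that $J(w)\ge J(w^0)$ for all admissible $w$ with $\|u\|_\infty\le N$ and $\|u-u^0\|_1<\delta$.

Every strong minimum has this property. Fix such a process, and define the Lipschitz continuous adjoint variable $\psi^0$ of $z$ by

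$$
\dot\psi^0=-\psi^0f_z(t,z^0,x^0,u^0),\qquad \psi^0(T)=-\varphi'(z^0(T)).
$$

Put $\zeta=(z,\psi)$ and $L(t,\zeta,x,u)=-\psi f(t,z,x,u)$. Then

$$
\dot\zeta^0=F(t,\zeta^0,x^0,u^0),\tag{1}
$$

where $F=(f,-\psi f_z)$ is semialgebraic and of class $C^1$.

**Assumption L.** The matrix $L_{uu}(t,\zeta^0(t),x^0(t),u)$ is positive definite for all $t\in[0,T]$ and $u\in\mathbb R^d$.

Minimality will be used only through the following inequality.

**Lemma 3.1.** *For every $N$ there are $C,\delta>0$ with the following property. Let $\Delta\subset[0,T]$ be a segment shorter than $\delta$. Let $x$ be an $N$-Lipschitz curve on $\Delta$ with graph in $X$, equal to $x^0$ at the ends of $\Delta$. Then*

$$
\int_\Delta\big[L(t,\zeta^0,x,\dot x)-L(t,\zeta^0,x^0,u^0)\big]\,dt\ \ge\ -C\Big(\int_\Delta|\dot x-u^0|\,dt\Big)^2.\tag{2}
$$

*Proof.* Extend $x$ by $x^0$, and put $u=\dot x$ and $\rho=\|u-u^0\|_1$. For small $\delta$ we get an admissible process, and by Gronwall's lemma $x-x^0$ and $\bar z=z-z^0$ are uniformly $O(\rho)$. The adjoint equation gives

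$$
\frac{d}{dt}(\psi^0\bar z)=\psi^0\big[f(t,z^0,x,u)-f(t,z^0,x^0,u^0)\big]+O(\rho^2+\rho|u-u^0|).
$$

Since $0\le J(w)-J(w^0)=-\psi^0(T)\bar z(T)+O(\rho^2)$, integration yields (2). ∎

## 4. Hardy Fields

In Secs. 4–6, we consider germs of real functions of $s\to+\infty$. A *Hardy field* is a field of such germs closed under differentiation; we always assume that it contains $s$. Its elements are eventually monotone and of constant sign, so it is an ordered field. For each $k$, they are of class $C^k$ on some ray.

We call germs *compatible with* a Hardy field $H$ if they lie, together with $H$, in one Hardy field. We write $f\prec g$ for $f/g\to0$, $f\preceq g$ for $f=O(g)$, $f\sim g$ for $f/g\to1$, and $f^\dagger=f'/f$.

We need the following classical facts [18, 10].

- Every Hardy field lies in a maximal one, $M$. The latter contains $\mathbb R$, is real closed, and is closed under exponentials, logarithms of positive elements, and primitives.
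- A curve $p\in M^k$ is eventually inside or eventually outside any given semialgebraic set. Semialgebraic functions of $p$ belong to $M$.
- (L'Hôpital's rule.) Let $f,g\in M$, where $g\ne0$ tends to $0$ or $\pm\infty$. Then $f\prec g$ implies $f'\prec g'$, and $f\preceq g$ implies $f'\preceq g'$.

Note also that a bounded element of $M$ has an integrable derivative, and that an integrable element is $\prec$ any nonintegrable one.

A *cut* of $M$, or of $M_+=\{f\in M: f>0\}$, is a partition into a lower and an upper part. An *interval around the cut* is an interval $[\alpha,\beta]$ with $\alpha$ in the lower part and $\beta$ in the upper part; we take $\beta=+\infty$ if the upper part is empty.

A cut of $M$ is *immediate* if for every $b\in M$ there is $e\in M$ such that $b+(1-\epsilon)e$ and $b+(1+\epsilon)e$ lie in different parts for all real $\epsilon\in(0,1)$.

**Proposition 4.1** (Aschenbrenner, van den Dries, van der Hoeven). *Let $D$ be an immediate cut of a maximal Hardy field $M$, and let $P\neq0$ be a differential polynomial in one indeterminate over $M$, of order at most $r$. Then there are $b,e,\tau\in M$, with $e>0$ and $\tau\to+\infty$, such that $[b-e,b+e]$ is an interval around $D$, $P(b)\ne0$, and*

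$$
P(b+e\theta)=P(b)\big(1+R(\theta,\partial\theta,\dots,\partial^r\theta)\big),\qquad \partial=d/d\tau,\tag{3}
$$

*where $R$ is a polynomial whose coefficients belong to $M$ and tend to zero.*

This is a restatement of known results. By the main theorem of [11], $M$ is Liouville closed, $\omega$-free and newtonian. By [10, Theorem 14.0.2], it has no proper immediate differentially algebraic asymptotic extension. By [10, Sec. 11.4], it follows that $P(b+e\theta)$ has Newton degree zero for some interval $[b-e,b+e]$ around $D$, which is (3).

## 5. Construction of Compatible Germs

The germs below are built in stages. The $k$-th stage is always carried out so far to the right that all germs involved are of class $C^k$.

**Lemma 5.1.** *Let $D$ be an immediate cut of a maximal Hardy field $M$, and let $H\subset M$ be a countable Hardy field. There is a germ $v$ compatible with $H$ that coincides, on successive intervals, with elements $v_1,v_2,\ldots$ of $M$ lying alternately above and below $D$. Once $v_k$ is chosen, the $k$-th interval may be prolonged as far as we wish.*

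*Proof.* Enumerate the nonzero differential polynomials over $H$ as $P_1,P_2,\dots$, and take $b_i,e_i,\tau_i,r_i$ from Proposition 4.1. Consider the restrictions

$$
\Big|\Big(\frac{d}{d\tau_i}\Big)^j\,\frac{v-b_i}{e_i}\Big|\le1,\qquad j=0,\dots,r_i.\tag{$4_i$}
$$

If $v$ satisfies each of them on some ray, then $P_i(v)\sim P_i(b_i)\neq0$ for all $i$, so $v$ is compatible with $H$.

Let $v_1,v_2\in M$ lie in all intervals $[b_i-e_i,b_i+e_i]$ with $i\le k$. For these elements, the left sides of $(4_i)$ with $j\ge1$ tend to zero by L'Hôpital's rule. Let $\tau$ be the least of $\tau_1,\dots,\tau_k$. All its derivatives of positive order with respect to these $\tau_i$ are bounded. Hence

$$
v=v_1+\chi\,(v_2-v_1)\tag{5}
$$

satisfies $(4_1),\dots,(4_k)$ for large $s$ whenever $\chi$ is a *slow cutoff*. By this we mean that $\chi=\chi_0(\tau(s))$, where $\chi_0$ is smooth, takes values in $[0,1]$, and has sufficiently small derivatives of the finitely many positive orders involved. A slow cutoff can pass from $0$ to $1$, remain there for any time, and return to $0$.

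At stage $k$, choose $v_{k+1}$ on the required side of $D$ and inside the first $k+1$ intervals. Then pass from $v_k$ to $v_{k+1}$ by such a cutoff. ∎

**Lemma 5.2.** *Let $H\subset M$ be as above. Let $g\ge0$ be a continuous germ, not eventually zero, and bounded above by an element of $M$. Suppose that no $m\in M_+$ satisfies $0<\limsup g/m<\infty$. Then there is a positive germ $m$ compatible with $H$ such that*

$$
\limsup g/m=1,\qquad \liminf g/m=0.
$$

*Proof.* **Step 1. A chain of cuts.** Call a cut of $M_+$ *multiplicative* if both parts are invariant under multiplication by positive reals. In this case every lower element is $\prec$ every upper one. By assumption, we have a multiplicative cut $C_0$ with nonempty upper part $\{m: g/m\to0\}$ and lower part $\{m:\limsup g/m=\infty\}$.

Let a multiplicative cut $C_n$ be given. The map $f\mapsto f^\dagger$ sends $M_+$ onto $M$, and $f_1\prec f_2$ implies $f_1^\dagger<f_2^\dagger$. Moreover, $f_1^\dagger-f_2^\dagger$ is integrable exactly when $f_1/f_2$ has a finite nonzero limit. So $C_n$ is mapped to a cut $D_n$ of $M$ whose parts are invariant under addition of integrable elements.

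If $D_n$ is immediate, we stop. Otherwise, take $b_{n+1}$ violating the definition of an immediate cut. Put $\sigma_{n+1}=1$ if it lies below $D_n$, and $\sigma_{n+1}=-1$ if it lies above. Let the lower part of $C_{n+1}$ consist of those $f>0$ for which $b_{n+1}+\sigma_{n+1}f$ is on the same side of $D_n$ as $b_{n+1}$. This part contains all integrable $f>0$. The cut $C_{n+1}$ is multiplicative: if some $f$ had positive multiples in both parts, the threshold multiple of $\sigma_{n+1}f$ would serve as $e$ in the definition.

There is one *exceptional case*, in which the lower part of $C_0$ is empty. Then we take all $b_n=0$, and the upper parts of $C_1,C_2,\dots$ are empty. In all other cases no part is empty. We enlarge $H$ so that it contains all $b_n$.

**Step 2. An auxiliary control system.** We look for $m=g_0$, where the positive functions $g_n$ satisfy

$$
g_n^\dagger=b_{n+1}+\sigma_{n+1}g_{n+1}.\tag{6}
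$$

If the chain stops at $D_r$, we use (6) for $n<r$ and regard $v=g_r^\dagger$ as a control. If the chain is infinite, the control at stage $k$ is $v=1/g_k$. In both cases $g_0$ is found by successive integrations, and it depends continuously and monotonically on the past values of $v$.

If $v$ eventually equals an element of $M$, then $g_0\in M$. The side of $C_0$ on which $g_0$ lies does not depend on the constants of integration. It is determined by the position of $v$ relative to $D_r$, or of $1/v$ relative to $C_k$. Call $v\in M$ *safe* if it gives $g/g_0\to0$, and *unsafe* otherwise. Moving the control pointwise in the direction from unsafe to safe increases $g_0$. In the exceptional case all controls are safe, and we adjoin $v=0$ as a formal unsafe control.

**Step 3. Restrictions that ensure compatibility.** If the chain is finite, the restrictions of stage $k$ are $(4_1),\dots,(4_k)$ for the cut $D_r$. Together, the restrictions of all stages make $v$ compatible with $H$. Then $g_0$ is compatible too, since it is obtained from $v$ by primitives and exponentials.

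For the rest of this step, let the chain be infinite, and let $n\ge1$.

*(a) All $f\in M_+$ in some interval around $C_n$ are nonintegrable and satisfy $f^\dagger-b_{n+1}\prec f$.*

Choose $A\in M$, tending to $0$ or $\infty$, with $A'>0$ and $(A')^\dagger=b_{n+1}$. Put $\Lambda=\big|\log|A|\big|$, so that $\Lambda\to\infty$, and let $h=A'/f=|A|\Lambda'/f$. Then $f^\dagger-b_{n+1}=-h^\dagger$.

For $f=\Lambda'/\Lambda^2$ and for $f=\Lambda\Lambda'$, we have $\log h\sim\log|A|$, whence $h^\dagger\sim A^\dagger$. Since $C_{n+1}$ is multiplicative, these two elements $f$ lie on the same side of $C_n$. The first is integrable, so both are in the lower part.

Now any $f\ge\Lambda\Lambda'$ is nonintegrable and has $h\prec A$. Hence $h'\prec A'$, and $h^\dagger=fh'/A'\prec f$. This proves (a).

From now on we use only intervals $I=[\alpha,\beta]$ around $C_n$ on which (a) holds. Introduce the restriction

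$$
\alpha\le g_n\le\beta,\qquad |g_n^\dagger-b_{n+1}|\le g_n/2.\tag{$7_{n,I}$}
$$

*(b) For every such $I$ there is an interval $I'$ around $C_{n+1}$ with the following property. On any sufficiently remote ray where $(7_{n+1,I'})$ holds, the ratios $\alpha/g_n$, $g_n/\beta$ and $q=g_{n+1}/g_n$ decrease to zero.* Conditions involving an infinite endpoint are omitted. We say that $I'$ *guards* $I$.

Put $\omega=b_{n+2}-b_{n+1}$. Choose $[\alpha_1,\beta_1]$ around $C_{n+1}$ so that $|\omega|$ is not in its interior and the map $f\mapsto b_{n+1}+\sigma_{n+1}f$ sends it into $[\alpha^\dagger,\beta^\dagger]$. Take $I'=[4\alpha_1,\beta_1/4]$. Under $(7_{n+1,I'})$, both $g_n^\dagger-\alpha^\dagger$ and $\beta^\dagger-g_n^\dagger$ are at least $\alpha_1$, which is nonintegrable. This settles the first two ratios. Next,

$$
q^\dagger=\omega+(g_{n+1}^\dagger-b_{n+2})-\sigma_{n+1}g_{n+1}.
$$

Either $|\omega|\le\alpha_1\le g_{n+1}/4$, or $|\omega|\ge\beta_1\ge4g_{n+1}$. In both cases $|q^\dagger|\ge\alpha_1$, and the sign of $q^\dagger$ is the same for all functions obeying $(7_{n+1,I'})$. To find this sign, take $g_{n+1}\in M$ in $I'$. Then $g_n\in I$, and $q\to0$ by (a). So the sign is negative, and (b) is proved.

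At stage $k$, we impose $(7_{n,I_n^k})$ for $n=1,\dots,k$, where $I^k_{n+1}$ guards $I^k_n$. For fixed $n$, we let the intervals $I_n^k$ shrink as $k$ grows, so that each positive element of $H$ is eventually excluded.

If $g_k$ eventually equals an element of $I_k^k$, then all restrictions of stage $k$ eventually hold, by (a) and (b). By (b), once they hold at a remote point, they persist as long as the last one does. For $v=1/g_k$ and $I^k_k=[\alpha,\beta]$, the last one reads

$$
1/\beta\le v\le1/\alpha,\qquad |v'+b_{k+1}v|\le1/2.
$$

For controls from $M$ in this range, $v'+b_{k+1}v\to0$ by (a); this is also true for $v=0$. So the restriction is preserved far to the right by the gluing (5), provided that $|\chi'|\le\alpha/4$. Since $\alpha$ is nonintegrable, we again have slow cutoffs, now with $\tau=\int\alpha$.

*(c) If the restrictions of every stage hold on some ray, then $g_0$ is compatible with $H$.*

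Indeed, each $g_n$ with $n\ge1$ is nonintegrable, and $g_{n+1}\prec g_n$. Every $h\in H$ satisfies $h\prec g_n$ or $g_n\prec h$, because its positive rational multiples, taken in absolute value, are all on one side of $C_n$ when $h\neq0$. Consider a monomial $h\prod g_n^{k_n}$, with $0\ne h\in H$ and integer exponents that are not all zero. By (6), its logarithmic derivative has eventually constant sign and is nonintegrable. So the monomial tends to $0$ or $\pm\infty$.

Consequently, every nonzero polynomial in $g_0,g_1,\dots$ over $H$ is asymptotic to one of its terms. These polynomials form a ring closed under differentiation, and its field of fractions is a Hardy field.

**Step 4. The construction.** At the beginning of stage $k$, we have a function $g_0\ge g$ on a fixed ray. Its control eventually equals a safe $v_1\in M$ from the interval of controls allowed at this stage. To start, take any such control and a sufficiently remote ray. Each stage consists of two modifications.

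*Touching $g$.* Choose a remote point $s_1$ beyond which the restrictions of stage $k$ hold and $g\le g_0/(k+1)$. Take an unsafe $v_2$ from the allowed interval, and use the control

$$
v_1+\vartheta\chi\,(v_2-v_1),\qquad 0\le\vartheta<1,
$$

where $\chi$ is a slow cutoff with compact support in $(s_1,\infty)$.

If $\chi=1$ on a long enough interval, then for some $\vartheta_1$ close to $1$ the solution falls below $g$ at some point. This follows from the definition of an unsafe control. In the exceptional case, it follows because $g_0\to0$ at interior points of that interval as $\vartheta\to1$.

For $\vartheta\le\vartheta_1$, the solutions are no smaller than the solution for $\vartheta_1$, whose control is eventually safe. Thus $g/g_0\to0$ uniformly in these $\vartheta$, and $\max_{s\ge s_1}g/g_0$ is continuous in $\vartheta$. Choose $\vartheta$ for which this maximum equals $1$.

*Passing to the next stage.* Choose a safe $v_3\in M$, lying between $v_1$ and the unsafe controls, that gives a control allowed at stage $k+1$. For a finite chain this is immediate. For an infinite chain, take a safe $g_{k+1}\in M$ sufficiently near $C_{k+1}$, integrate (6) once, and use (b).

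Suppose first that we switch abruptly from $v_1$ to $v_3$, at a point beyond the touching point and the support of $\chi$. The resulting solution is at least $g$ on some ray $[s_2,\infty)$. Instead of this switch, pass from $v_1$ to $v_3$ by a slow cutoff that starts far to the right of $s_2$. By monotonicity, the inequality $g_0\ge g$ is preserved everywhere. The restrictions of stage $k$ are preserved as well, and those of stage $k+1$ eventually hold.

The modifications move off to infinity, so they define a function $m=g_0\ge g$. It is compatible with $H$ by Step 3. At each stage $k$, the ratio $g/m$ takes the value $1$ and a value at most $1/(k+1)$. ∎

## 6. A Test for Membership in a Hardy Field

**Lemma 6.1.** *Let $y$ be a bounded continuous germ with values in $\mathbb R^N$, and let $H$ be a countable Hardy field. Then at least one of the following holds:*

1. *the coordinates of $y$ are compatible with $H$;*
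2. *there are a vector $c$ and a scalar $m>0$, jointly compatible with $H$, such that $(y-c)/m$ is bounded and has no limit.*

*Proof.* Suppose that both fail. Let $M\supset H$ be any maximal Hardy field, and let $c\in M^N$. The germ $g=|y-c|$ is not eventually zero. Apply Lemma 5.2 to the field generated by $H$ and $c$. Its conclusion would give alternative 2, so some $m\in M_+$ satisfies $0<\limsup g/m<\infty$. The bounded ratio $(y-c)/m$ must converge, and therefore

$$
y-c=m\,(\xi+o(1)),\qquad m=m(c)\in M_+,\quad 0\ne\xi\in\mathbb R^N.\tag{8}
$$

Call an index set $I\subset\{1,\dots,N\}$ *unsettled* if there is $c_I$, compatible with $H$, such that $y_I-c_I$ is not of the form $\mu(\xi_I+o(1))$ with a positive function $\mu$ and a constant vector $\xi_I\ne0$. The empty set is unsettled, and by (8) the full set is not. Take a maximal unsettled $I$, a corresponding $c_I$, and a maximal Hardy field $M$ containing $H$ and $c_I$.

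Consider all $c\in M^N$ that extend $c_I$. For each of them $\xi_I=0$ in (8), so $y_I-c_I=o(m(c))$. The vector $\tilde c=c+m\xi$ also extends $c_I$, and $y-\tilde c=o(m(c))$.

There is an index $j\notin I$ for which no $b\in M$ satisfies $y_j-b=o(m(c))$ for all these $c$. Otherwise we could assemble a vector $c$ with $y-c=o(m(c))$, contrary to (8).

Given $b\in M$, choose $c$ with $y_j-b\ne o(m(c))$. Then the element $\tilde c_j-b$ of $M$ is not $o(m(c))$, so $m(c)\preceq\tilde c_j-b$. It follows that

$$
y_j-b\sim\tilde c_j-b\neq0,\qquad y_I-c_I=o(y_j-b).\tag{9}
$$

By the first relation, comparison with $y_j$ defines an immediate cut of $M$.

Apply Lemma 5.1 to this cut and to the field generated by $H$ and $c_I$. By (9) with $b=v_k$, the $k$-th interval can be made to contain a point $s_k$ at which

$$
(-1)^k(y_j-v)(s_k)>|y_I-c_I|(s_k).
$$

Then the direction of the vector $(y_I-c_I,\ y_j-v)$ has no limit. So $I\cup\{j\}$ is unsettled, a contradiction. ∎

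## 7. Slow Curves in a Moving Semialgebraic Set

From now on, germs are taken as $t\to0+$, and integrability refers to a neighborhood of $t=0$. The preceding results carry over by the substitution $s=1/t$.

**Lemma 7.1.** *Let $M$ be a maximal Hardy field, $p\in M^k$, and let $\mathcal E\subset\mathbb R^{k+N}$ be semialgebraic. Suppose that*

$$
E=\{(t,W):\ 0<t<\delta,\ (p(t),W)\in\mathcal E\}
$$

*is bounded, and closed in $(0,\delta)\times\mathbb R^N$. Then there is an integrable $\varepsilon\in M$, $\varepsilon\ge1$, with the following property. Every $(t_0,W_0)\in E$ with sufficiently small $t_0$ is the endpoint of an absolutely continuous curve $W(t)$, $0<t\le t_0$, with graph in $E$ and $|\dot W|\le\varepsilon$.*

*Proof.* Take a cylindrical decomposition adapted to $\mathcal E$. For small $t$, the point $p(t)$ lies in one cell $B\subset\mathbb R^k$. Let $\Sigma\subset\mathcal E$ be a cell over $B$. Its projection onto $B$ is a surjective submersion.

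For $(p(t),W)\in\Sigma$, let $\xi(t,W)$ be the shortest vector such that $(\dot p(t),\xi)$ is tangent to $\Sigma$. Put

$$
\varepsilon_\Sigma(t)=\min\big\{1/t,\ \sup\nolimits_W|\xi(t,W)|\big\}.
$$

This is a semialgebraic function of $(t,p,\dot p)$. By semialgebraic choice, there is $W_*\in M^N$ with $(p,W_*)\in\Sigma$ and $|\xi(t,W_*)|\ge\varepsilon_\Sigma/2$. The vector $(\dot p,\dot W_*)$ is also tangent to $\Sigma$, so $\varepsilon_\Sigma\le2|\dot W_*|$. As $W_*$ is bounded, $\varepsilon_\Sigma$ is integrable. In particular $\varepsilon_\Sigma<1/t$, and so it bounds $|\xi|$.

Put $\varepsilon=1+\sum_\Sigma\varepsilon_\Sigma$. The continuous field $(1,\xi)$ is tangent to the manifold $\{(t,W):(p(t),W)\in\Sigma\}$. Hence, from each point of $E$, a short curve with speed at most $\varepsilon$ runs backward in time within $E$. Any such curve on $(t_1,t_0]$ with $t_1>0$ has a limit in $E$ and can be continued. A maximal curve therefore exists on all of $(0,t_0]$. ∎

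## 8. Passage from Problem A to a Moving Frame

We study $y=(x^0,\zeta^0)$ to the right of an arbitrary instant, which we move to $t=0$. Only (1), (2) and Assumption L will be used, so the left side is treated by reversing time.

Let $c,\hat c$ and $m>0$ belong to one Hardy field, and suppose that the functions $Y,Z$ defined by

$$
x^0=c+mY,\qquad \zeta^0=\hat c+mZ\tag{10}
$$

are bounded. Let $H$ be the countable Hardy field generated by $t,c,\hat c,m$. Our aim is to prove that $Y$ and $Z$ have limits as $t\to0+$.

If $t\prec m$, then $(y-y(0))/m\to0$, since $y$ is Lipschitz continuous. Thus $(Y,Z)$ differs by $o(1)$ from a bounded curve in a Hardy field, and it converges.

So let $m\preceq t$. Then $(c,\hat c)-y(0)=O(t)$, and the derivatives of $c,\hat c,m$ are bounded. The positive germ $m/\sqrt t$ tends to zero and hence is increasing, which gives

$$
\dot m\ge m/(2t)>0.\tag{11}
$$

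Fix $R$ with $|Y|\le R$. The letter $C$ denotes various constants independent of $t$ and $t_0$.

**Lemma 8.1.** *There are a constant $\kappa>0$, a locally absolutely continuous function $S(t)$ with $S(0+)=0$, and a continuous function $U(t,Y)$, semialgebraic in $Y$ and finitely many elements of $H$, with the following two properties. First, for almost all small $t$,*

$$
\dot S\ge U(t,Y)+\kappa m^2|\dot Y|^2-Cm^2.\tag{12}
$$

*Second, let $t_0$ be small, and let a locally absolutely continuous curve $V$ on $(0,t_0]$ satisfy*

$$
V(t_0)=Y(t_0),\qquad |V|\le R,\qquad m|\dot V|\le1,\qquad (t,c+mV)\in X.
$$

*Then, with the integral understood as improper,*

$$
S(t_0)\le\int_0^{t_0}\big[U(t,V)+Cm^2(1+|\dot V|^2)\big]\,dt.\tag{13}
$$

*Proof.* Put $\ell(t,x,u)=L(t,\hat c(t),x,u)$, and define

$$
G(t,V)=\frac m{\dot m}\big[\ell(t,c,\dot c+\dot mV)-\ell(t,c,\dot c)\big],
$$

$$
U(t,V)=\ell(t,c+mV,\dot c+\dot mV)-G_t(t,V).
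$$

Here $G_t$ is the derivative in $t$ for fixed $V$. For $|V|\le R$, we have $|G|\le Cm$ and $G_V=m\,\ell_u(t,c,\dot c+\dot mV)$.

Along a curve $x=c+mV$, write $\omega=\dot c+\dot mV$, so that $\dot x=\omega+m\dot V$. Then

$$
\ell(t,x,\dot x)=\frac d{dt}G(t,V)+U(t,V)+Q,\tag{14}
$$

where

$$
Q=\big[\ell(t,x,\omega+m\dot V)-\ell(t,x,\omega)-\ell_u(t,x,\omega)\,m\dot V\big]+\big[\ell_u(t,x,\omega)-\ell_u(t,c,\omega)\big]m\dot V.
$$

For the curves in the lemma, and for $V=Y$, all velocities lie in a fixed ball. By Assumption L and continuity, for small $t$ the first bracket lies between $3\kappa m^2|\dot V|^2$ and $Cm^2|\dot V|^2$, with some $\kappa>0$. The second term is $O(m^2|\dot V|)$. Hence

$$
2\kappa m^2|\dot V|^2-Cm^2\le Q\le Cm^2(1+|\dot V|^2).\tag{15}
$$

Define

$$
S(t)=\int_0^t\big[\ell(\cdot,x^0,u^0)-\kappa m^2|\dot Y|^2\big]-G(t,Y(t)).
$$

The integrand is bounded, so $S(0+)=0$. Relations (14) and (15) give (12).

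To prove (13), put $D=V-Y$. Then $x-x^0=mD$ and $\dot x-u^0=\dot mD+m\dot D$. Since $|D(t)|\le\int_t^{t_0}|\dot D|$, Fubini's theorem gives

$$
\int_0^{t_0}|\dot x-u^0|\le2\int_0^{t_0}m|\dot D|,\qquad
\int_0^{t_0}m\,|\dot x-u^0|\le\frac32\int_0^{t_0}m^2|\dot D|.
$$

Apply (2) on $[0,t_0]$ and replace $\zeta^0$ by $\hat c$. Since $\zeta^0-\hat c=O(m)$, the integrand changes by at most $Cm(|x-x^0|+|\dot x-u^0|)$. For small $t_0$, we obtain

$$
\begin{aligned}
\int_0^{t_0}\big[\ell(t,x^0,u^0)-\ell(t,x,\dot x)\big]
&\le C\int_0^{t_0}m^2\big(1+|\dot D|+t_0|\dot D|^2\big)\\
&\le\kappa\int_0^{t_0}m^2|\dot Y|^2+C\int_0^{t_0}m^2(1+|\dot V|^2).
\end{aligned}
$$

It remains to express $\ell(t,x,\dot x)$ by (14) and to use the upper bound in (15). ∎

## 9. Convergence in the Moving Frame

The next lemma contains the monotonicity formula.

**Lemma 9.1.** *Let $a,b$ be jointly compatible with $H$, with $b>0$, $b\to0$ and $S-a=O(b)$. Suppose that $\eta=b/m^2$ is nonintegrable. Then $(S-a)/b$ has a limit, and $|\dot Y|^2/\eta$ is integrable.*

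*Proof.* Multiplying $b$ by a constant, we may assume that $\lambda=(S-a)/b$ satisfies $|\lambda|\le1$. Note that $a\to0$ and $\dot b>0$. Apply Lemma 7.1 to the set

$$
E=\big\{(t,V,\sigma):\ (t,c+mV)\in X,\ \ |V|\le R,\ \ |\sigma|\le2,\ \ U(t,V)\le\dot a+\sigma\dot b\big\}.
$$

The resulting $\varepsilon\ge1$ is integrable, so $\varepsilon\prec\eta$ and $\varepsilon\prec1/t$. Hence, for small $t$,

$$
m\varepsilon\le1,\qquad Cm^2(1+\varepsilon^2)\le b\varepsilon.
$$

Put

$$
\mu(t)=\lambda(t)-\frac2{b(t)}\int_0^tb\varepsilon.
$$

Since $b$ is increasing, $\mu-\lambda\to0$. In particular, $|\mu|<2$ for small $t$.

Suppose that $(t_0,Y(t_0),\sigma_0)\in E$, and follow the curve $(V,\sigma)$ of Lemma 7.1 from this point. Along it, $\sigma(t)\le\sigma_0+\int_t^{t_0}\varepsilon$. By (13) and Fubini's theorem,

$$
S(t_0)\le a(t_0)+\sigma_0b(t_0)+2\int_0^{t_0}b\varepsilon,
$$

that is, $\mu(t_0)\le\sigma_0$. It follows that, for all small $t$,

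$$
U(t,Y(t))\ge\dot a+\mu\dot b.\tag{16}
$$

Indeed, otherwise $(t,Y(t),\sigma_0)\in E$ for some $\sigma_0\in(-2,\mu(t))$, which we have just excluded.

Now differentiate the identity $b\mu=S-a-2\int_0^tb\varepsilon$. By (12) and (16),

$$
\dot\mu\ \ge\ \kappa\,\frac{|\dot Y|^2}{\eta}-3\varepsilon.
$$

Since $\mu$ is bounded and $\varepsilon$ is integrable, both assertions follow. ∎

**Lemma 9.2.** *The functions $Y$ and $Z$ in (10) have limits as $t\to0+$.*

*Proof.* Apply Lemma 6.1 to the scalar function $S$. If $S$ is compatible with $H$, put $a=S$ and $\eta_0=0$.

Otherwise there are $a,b$ compatible with $H$ for which $(S-a)/b$ is bounded and has no limit. Here $b\to0$; if not, $S/b\to0$, and the ratio would converge together with the bounded Hardy germ $a/b$. By Lemma 9.1, the germ $\eta_0=b/m^2$ must be integrable.

In both cases, $S-a=O(m^2\eta_0)$, where $\eta_0$ is integrable and $a,\eta_0$ lie in a countable Hardy field $H_1\supset H$.

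Let $\eta>0$ be any nonintegrable germ compatible with $H_1$ such that $\eta\preceq1/t$. Then $\eta_0\prec\eta$ and $m^2\eta\to0$. Lemma 9.1 with $b=m^2\eta$ gives

$$
\int_0|\dot Y|^2/\eta\ dt<\infty\qquad\text{for every such }\eta.\tag{17}
$$

Suppose that $Y$ has no limit. Then there are $\delta>0$ and $t_k\downarrow0$ with $|Y(t_k)-Y(t_{k+1})|\ge\delta$. Take a positive continuous function $g\to0$ with $g(t_k)=1/k$. By Lemma 5.2, whether or not its last hypothesis holds, some positive $h$ compatible with $H_1$ satisfies $0<\limsup g/h<\infty$. Then $h\to0$.

The germ $\tau=\min\{1/h,\ \log(1/t)\}$ is compatible with $H_1$, tends to $+\infty$, and satisfies $\tau(t_k)=O(k)$. So $\eta=-\dot\tau$ is allowed in (17). But by the Cauchy–Schwarz inequality,

$$
\int_0|\dot Y|^2/\eta\ dt\ \ge\ \sum_{k\ge k_0}\frac{\delta^2}{\tau(t_{k+1})-\tau(t_k)}=\infty.
$$

This contradiction shows that $Y$ converges.

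Replacing $c$ by $c+mY(0+)$, we may now assume that $Y\to0$; this does not change $\dot Y$. Put $r=F(t,\hat c,c,\dot c)-\frac d{dt}\hat c$. This is a bounded germ compatible with $H$. By (1),

$$
\frac d{dt}(mZ)=r+O\big(m+\dot m|Y|+m|\dot Y|\big).
$$

The integrals of $m$ and $\dot m|Y|$ over $[0,t]$ are $o(m)$. By (11), and by (17) with $\eta=1/t$,

$$
\int_0^tm|\dot Y|\,ds\le\Big(\int_0^ts|\dot Y|^2ds\Big)^{1/2}\Big(\int_0^t2m\dot m\,ds\Big)^{1/2}=o(m).
$$

Thus $Z=m^{-1}\int_0^tr+o(1)$. The first term is bounded and belongs to a Hardy field, so $Z$ converges. ∎

## 10. The Final Result

Introduce the Pontryagin function $\mathcal H=\psi f(t,z,x,u)+\psi_xu$. Along the reference process, put $\psi_x(t)=L_u(t,\zeta^0,x^0,u^0)$. By Assumption L, this is the only value of $\psi_x$ for which $u^0(t)$ maximizes $\mathcal H$.

**Theorem 10.1.** *In Problem A, let $X$ be closed and semialgebraic, let $f$ be semialgebraic and of class $C^2$, and let $\varphi$ be of class $C^2$. Let a process $w^0$ with bounded control provide a Pontryagin minimum and satisfy Assumption L. Then, after a change of $u^0$ on a null set, the following assertions hold.*

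*(a) At each instant of $[0,T]$ and on each side of it, the germs of the coordinates of $(x^0,z^0,\psi^0)$ lie in one Hardy field.*

*(b) For every semialgebraic set $\mathcal S$, the set*

$$
\{t\in[0,T]:\ (t,z^0(t),x^0(t),u^0(t),\psi^0(t))\in\mathcal S\}
$$

*is a finite union of points and intervals. In particular, there are finitely many boundary arcs and isolated contact points. The control $u^0$ has bounded variation.*

*(c) Fix a cylindrical decomposition of $\mathbb R^{1+d}$ into analytic cells, adapted to $X$, with $t$ as the first coordinate. There are instants $0=t_0<\dots<t_N=T$ such that, on each $(t_{i-1},t_i)$, the graph of $x^0$ lies in one cell $\Sigma_i$ and $u^0$ is of class $C^1$. If $f$ is analytic, then $w^0$ is analytic on these open intervals.*

*(d) On $(0,T)$, the function $\psi_x$ satisfies the adjoint equation*

$$
d\psi_x=-\mathcal H_x\,dt-d\nu,\qquad d\nu=\rho(t)\,dt+\sum_{i=1}^{N-1}\nu_i\,\delta_{t_i}.
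$$

*The density $\rho$ is integrable. On $(t_{i-1},t_i)$ it is continuous and orthogonal, at the point $x^0(t)$, to the section $\{x:(t,x)\in\Sigma_i\}$.*

*Proof.* By Secs. 8 and 9, the second alternative of Lemma 6.1 is impossible for $y=(x^0,\zeta^0)$ and $H=\mathbb Q(t)$. This proves (a).

The germs of $u^0=\dot x^0$ and of $\psi_x$ belong to any maximal Hardy field containing the germs in (a). So each instant has punctured one-sided neighborhoods on which membership in $\mathcal S$ does not change, the cell containing $(t,x^0(t))$ does not change, and the coordinates of $u^0$ and $\psi_x$ are monotone and of class $C^1$. These coordinates are also bounded. Compactness of $[0,T]$ now gives (b), the partition in (c), and the form of the measure $d\nu=L_x\,dt-d\psi_x$ in (d).

The cell $\Sigma_i$ is a graph $x=\Xi(t,q)$ over an open set, where $\Xi$ is analytic and $q$ consists of some coordinates of $x$ (possibly none). Small variations of $q$ with short compact support in $(t_{i-1},t_i)$ are admissible. Applying (2) to them, we obtain Euler's equation for the problem restricted to this cell:

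$$
\Big(L_x-\frac d{dt}L_u\Big)\,\Xi_q=0.
$$

This is the orthogonality in (d). The matrix $\Xi_q^{\top}L_{uu}\Xi_q$ is positive definite, so the equation can be solved for $\ddot q$. If $f$ is analytic, it forms together with (1) an analytic system of ordinary differential equations, whose solutions are analytic. ∎

**Remark 10.1.** Suppose that $X=\{\Phi_j(t,x)\ge0\}$ with polynomial $\Phi_j$, and that the Dubovitskii–Milyutin conditions hold in normal form with measures $d\mu_j$. Then $d\nu=\sum_j\Phi_{jx}\,d\mu_j$ on $(0,T)$. Theorem 10.1 neither assumes nor asserts the existence of these scalar measures.

**Remark 10.2.** The theorem concerns an individual optimal process. It gives no bound on $N$ that is uniform in the endpoints. It does not cover control constraints, terminal constraints on $z$, or analytic data that are not semialgebraic. In particular, it does not contain the results of [6, 8] for regular analytic data.

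## 11. Shortest Paths and an Example

**Theorem 11.1.** *Let $K\subset\mathbb R^d$ be a closed semialgebraic set, and let $\gamma$ be a shortest path in $K$ between two points, parametrized by arc length. Then the preimage under $\gamma$ of any semialgebraic set is a finite union of points and intervals. The path is analytic except at finitely many points, and $\dot\gamma$ has bounded variation, so that $\gamma$ has finite total curvature.*

*Proof.* By the Cauchy–Schwarz inequality, $\gamma$ minimizes $\frac12\int|\dot x|^2dt$ among the curves in $K$ with the same endpoints and parameter interval. This is Problem A with $X=\mathbb R\times K$, $f=|u|^2/2$ and $\varphi(z)=z$. Here $\psi^0=-1$ and $L=|u|^2/2$, so Theorem 10.1 applies. ∎

The following example shows that, in Theorem 10.1, the arcs need not be analytic up to their endpoints, and the density need not be bounded. Consider the problem

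$$
\frac12\int_0^1u^2\,dt\to\min,\qquad \dot x=u,\qquad x\le t^{3/2},\qquad x(0)=0,\quad x(1)=1.
$$

Put $x^0=t^{3/2}$. For any admissible $x$,

$$
\frac12\int_0^1\big(\dot x^2-(\dot x^0)^2\big)\,dt\ \ge\ \int_0^1\dot x^0(\dot x-\dot x^0)\,dt=\int_0^1\ddot x^0(x^0-x)\,dt\ \ge\ 0.
$$

So $x^0$ is optimal, and $\rho(t)=-\frac34t^{-1/2}$.

## 12. Conclusions

For Problem A with semialgebraic data, under Assumption L, the finite structure assumed in Gamkrelidze's approach follows from Pontryagin minimality. This holds however singular the constraint set is. The optimal trajectory splits into finitely many arcs, each governed by Euler's equation on one cell, and the measure in the adjoint equation reduces to a density and finitely many atoms. The proof does not analyze the singularities of the constraint one by one. It shows that any oscillation would be visible in a bounded frame taken from a Hardy field, where it is excluded by a monotonicity formula.
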